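# Collusion and Pareto Efficiency in Multi-Player Bandits: The Optimal Factor Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous multi-player bandits, each player has her own arm means, and players who pull the same arm earn nothing. Selfish players cannot be led to the optimal assignment. The known remedy gives up Pareto efficiency, is analyzed against one deviator, and requires all players to have nearly the same means.

We determine how well an efficient algorithm can resist collusion when the means are arbitrary. We give a decentralized algorithm with logarithmic regret to the Pareto frontier. Under it, no coalition, of any size and using any strategy, can multiply its members' rewards by more than 2 on average. This factor is optimal: for every $\rho<2$ and sufficiently many players, every algorithm with sublinear Pareto regret lets a coalition of bounded size multiply the reward of each member by more than $\rho$. The algorithm uses a punishment that needs no communication and no knowledge of the deviators' number, identities or preferences. The lower bound is a sharp version, for coalitions, of Zhou's impossibility theorem.

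## 1. Introduction

Multi-player bandits model radio devices that learn to share channels without a coordinator. In each round, $M$ players choose among $K$ arms, and those who collide receive no reward. In the heterogeneous model, the quality of an arm depends on the player. Obedient players can communicate through collisions and learn the optimal assignment (Boursier et al., 2020; Shi et al., 2021). Some algorithms also tolerate attackers whose aim is to cause damage (Mahesh et al., 2022; Magesh and Veeravalli, 2025). Boursier and Perchet (2024) survey the area.

Boursier and Perchet (2020) introduced robustness to a selfish player, who cares only about her own reward. They showed that the optimal heterogeneous assignment cannot be learned in equilibrium. The obstacle is the theorem of Zhou (1990): with three or more players, no random assignment rule is symmetric, Pareto optimal and strategyproof. They therefore took Random Serial Dictatorship (RSD) as their benchmark, and their algorithm RSD-GT reaches it in equilibrium.

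That solution has three limitations. RSD is not Pareto optimal. The analysis concerns a single deviator. The punishment works only when the players' means are close, and the authors doubted that punishments exist for general means.

We keep efficiency and ask how small the gain from deviating can be made, against all coalitions and for all means. The answer is a factor of exactly 2.

The closest results concern one-shot mechanisms, where a trusted center enforces an allocation computed from reported values. There, the rule maximizing the product of utilities (Nash, 1950) lets one agent gain a factor of at most 2. This holds for divisible goods (Chen et al., 2012) and for matchings (Tröbst and Vazirani, 2024, building on Hosseini and Vazirani, 2022). Huang et al. (2025) prove the same factor against coalitions for divisible goods. The accompanying lower bounds concern that particular rule, and those of Bei et al. (2023) concern rules approximating it. Aziz et al. (2026) show that it is optimal within several classes of rules in a different model, approval-based budget division. To our knowledge, no tight bound over all symmetric efficient assignment rules was known, even with a center and known means.

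Section 2 defines Pareto regret and robustness to coalitions. Section 3 presents our algorithm, Nash-GT, and its guarantees. Its main new component is a punishment that limits a coalition's share of every arm simultaneously, and so works for arbitrary means. Section 4 shows that no algorithm improves on the factor 2, whichever efficient allocation it aims for.

## 2. Problem statement

### 2.1 Model

Let $2\le M\le K$ and $T\ge3$. The arrays $(X_k^j(t))_{j,k}\in[0,1]^{M\times K}$ are i.i.d. over rounds, with means $\mu_k^j$. Every player has at least one positive mean. Player $j$ pulls $\pi^j(t)$ and earns
$$r^j(t)=X^j_{\pi^j(t)}(t)\,\big(1-\eta_{\pi^j(t)}(t)\big),$$
where $\eta_k(t)$ indicates a collision on arm $k$. Her total reward is $\mathrm{Rew}^j_T$. Under *collision sensing* she observes her reward and her collision indicator. Under *full sensing* she also observes $X^j_{\pi^j(t)}(t)$.

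Players are anonymous: they all run the same algorithm, with independent private randomness. They know $K$, $T$ and $M$. Boursier and Perchet (2020) also take $M$ as known when they discuss several selfish players.

Let $\mathcal X$ be the set of nonnegative $M\times K$ matrices whose row and column sums are at most 1, and write $u_j(x)=\langle\mu^j,x^j\rangle$. A *matching* is an injection $m:[M]\to[K]$, identified with its matrix. By Birkhoff's theorem, every $x\in\mathcal X$ is entrywise at most some convex combination of matchings. Under any strategy profile, the expected frequencies of collision-free pulls form a matrix $x\in\mathcal X$, and $\mathbb E[\mathrm{Rew}^j_T]=Tu_j(x)$.

**Definition 1.** The *Pareto regret* is the largest total gain available without hurting any player:
$$R_T^{\rm Par}=\max\Big\{\sum_j\big(Tu_j(y)-\mathbb E[\mathrm{Rew}^j_T]\big)\ :\ y\in\mathcal X,\ \ Tu_j(y)\ge\mathbb E[\mathrm{Rew}^j_T]\ \text{ for all }j\Big\}.$$

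It never exceeds the expected regret against the optimal assignment.

### 2.2 Considering coalitions

A coalition $S$ of $c$ players may replace the prescribed profile $s$ by any joint strategy $s'_S$. It may know $\mu$, randomize jointly, and observe everyone's past actions, observations and internal states. It cannot see the current or future rewards, or the current or future random draws of the other players. These form the *honest* set $H$, of size $n=M-c$.

**Definition 2.** The profile $s$ is a *$(\rho,\varepsilon)$-strong equilibrium* if, for every nonempty $S$ and every $s'_S$, some $j\in S$ satisfies
$$\mathbb E[\mathrm{Rew}^j_T(s'_S,s_{-S})]\le\rho\,\mathbb E[\mathrm{Rew}^j_T(s)]+\varepsilon .$$

Taking $\rho=1$ and only singleton coalitions gives an $\varepsilon$-Nash equilibrium.

### 2.3 Limits of existing algorithms

**The RSD benchmark.** RSD orders the players at random and lets each take her best remaining arm. A coalition of size $c$ can gain a factor arbitrarily close to $c$ against it.

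To see this, let member $i\in[c]$ and a crowd of $B^i$ outsiders have mean 1 on arm $i$ and mean 0 on the other arms of $[c]$. Add $M$ arms with negligible positive means. Member $i$ then obtains arm $i$ with probability $1/(B^i+1)$.

Now let all members report $c\succ\dots\succ1$ and hand arm $i$ to member $i$ whenever they obtain it. With probability $c/(B^i+c)$, some member precedes all of crowd $i$. Given this, the first member finds all higher arms taken with probability $1-O(1/B)$, and then takes arm $i$. Each member's gain factor tends to $c$ as $B\to\infty$.

**Punishment.** RSD-GT punishes with a fixed distribution computed from each punisher's own means. A deviator who likes arms that are worthless to the others is unaffected. A general punishment must react to what the deviators do, although collisions do not reveal who caused them.

## 3. Collision sensing setting

Let $x^*$ maximize $\sum_j\log u_j(x)$ over $\mathcal X$, and put $u_j^*=u_j(x^*)>0$. For $A\subseteq[M]$, define
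$$V_A(y)=\sum_{j\in A}\frac{u_j(y)}{u_j^*}.$$
The first-order optimality condition is
$$\mathrm{gap}(y):=M-V_{[M]}(y)\ge0\qquad\text{for all }y\in\mathcal X. \tag{1}$$

Let $u=\min_ju_j^*$. By (1), $u\ge\frac1M\min_j\max_k\mu^j_k$. Let $\Delta$ be the minimum of 1 and all positive gaps of matchings. The algorithm knows neither $u$ nor $\Delta$.

### 3.1 Description of Nash-GT

A player follows the first three procedures below until she is *alarmed*. She then punishes until the end of the game. All ties are broken by a fixed common rule.

**Initialization.** For $T_0=\lceil M\log(MT)\rceil$ rounds, players run Musical Chairs (Rosenski et al., 2016). Each pulls uniformly in $[M]$ until she has no collision, and then stays on that arm, whose number is her *rank*. A player left without a rank is alarmed.

**Exploration and exploitation.** For each rank $j$ and arm $k$, every player stores an index $U^j_k$, a width $w^j_k$ and a counter $T^j_k$. Their initial values are $1$, $1$ and $0$. The interval $[U^j_k-w^j_k,U^j_k]$ is meant to contain the corresponding mean.

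At the start of an epoch, each player computes
$$x\in\arg\max_{y\in\mathcal X}\sum_j\log\langle U^j,y^j\rangle,\qquad x=\sum_m\alpha_m\,m, \tag{2}$$
a convex combination of at most $M+1$ matchings with positive weights. Such a maximizer exists by Carathéodory's theorem, applied to the vectors $(\langle U^j,m^j\rangle)_j\in\mathbb R^M$.

In the $i$-th *play round* of the epoch, players select the matching $m$ in this combination that maximizes $\alpha_mi$ minus its number of previous uses in the epoch. Rank $j$ pulls $m(j)$, and everyone increments all the counters $T^j_{m(j)}$. A player who collides in a play round is alarmed.

Put $n_0=\lceil64\log T\rceil$. The epoch ends once some counter reaches $n_0/(w^j_k)^2$. Each pair $(j,k)$ for which this happens then gets one communication phase, in lexicographic order.

**Communication.** Write $U=U^j_k$ and $w=w^j_k$. Rank $j$ computes her empirical mean $\hat\mu$ of arm $k$ over play rounds. She chooses as her *symbol* some $z\in\{0,1,2\}$ such that
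$$[\hat\mu-\tfrac w8,\hat\mu+\tfrac w8]\cap[U-w,U]\ \subseteq\ [U-\tfrac{zw}4-\tfrac w2,\ U-\tfrac{zw}4].$$
Such a $z$ exists because the left side has length at most $w/4$.

A symbol is sent from rank $i$ to rank $i'$ in three rounds, labelled $0,1,2$. Everyone pulls the arm of her own rank, except that $i$ pulls $i'$ in the round labelled by her symbol. The receiver *hears* the labels of the rounds in which she collides. The phase has three steps.

1. Rank $j$ sends her symbol to each other rank. Each receiver adopts the smallest label she hears, or 0 if she hears none.
2. Every rank sends her symbol to every other rank. A player who hears a label different from her own symbol in this step is alarmed at the end of the phase.
3. Using her own symbol $z$, each player sets $U^j_k\leftarrow U-zw/4$ and $w^j_k\leftarrow w/2$.

A phase lasts at most $3M^2$ rounds. The intervals are nested, so all indices remain positive.

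The echo in step 2 adapts the back and forth messaging of Boursier and Perchet (2020). Sending only increments follows Shi et al. (2021). Optimistic maximization of Nash welfare appears, in a centralized model, in Hossain et al. (2021).

**Collective punishment.** Set
$$\gamma=\frac1{50M},\qquad\lambda=\frac{\gamma^4}{(MK)^2},\qquad\Lambda=\frac1{\lambda\gamma}=50^5M^7K^2 .$$
Let $\Pi$ be the Euclidean projection onto the probability vectors with all coordinates at least $\gamma/K$. Let $\phi(p)_k=(1-p_k)^M$.

The common clock is divided into blocks of $\Lambda$ rounds. An alarmed player pulls uniformly until the next block begins. At the start of each block, she resets $p$ to the uniform distribution. In each round, she draws her arm from $p$ and updates
$$\hat I_k=\frac{1-p_k}{p_k}\,\mathbf 1\{\text{she pulled }k\text{ without collision}\},\qquad p\leftarrow\Pi\big(p+\lambda(\phi(p)-\hat I)\big). \tag{3}$$

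For every punisher, $\hat I_k$ is an unbiased estimate of the same quantity: the probability that arm $k$ is idle. The term $\phi(p)_k$ is what this probability would be if everyone played $p$. Punishers therefore move towards arms that are busier than expected. Since $\phi$ is decreasing, the update does not amplify differences between punishers, and they stay coordinated without communicating.

The alarm also needs no message. It spreads through the punishers' collisions, like the contagious punishments of Kandori (1992).

### 3.2 Theoretical results

Write $\Gamma=70M^3K\log(T)/u^2$. We have not optimized the dependence on $M$ and $K$.

**Theorem 1.** *If all players follow Nash-GT, then*
$$R^{\rm Par}_T\le\min\Big\{\frac{50M^2\Gamma}{\Delta^2},\ \ 2\sqrt{\Gamma T}+3M\Gamma\Big\}.$$
*Moreover, for every player $j$ and every $\delta\in(0,1]$,*
$$\mathbb E[\mathrm{Rew}^j_T]\ge u_j^*\Big((1-\delta)T-\frac{11\Gamma}{\delta^3}\Big).$$

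The Pareto regret is thus $O(\log T)$ on every instance. The next lemma, proved in Appendix B, is the guarantee of the punishment. It does not involve the means.

**Lemma 1.** *Suppose that $c,n\ge1$ and all honest players are alarmed when a block begins. Given the past, for every coalition strategy and every arm $k$, the coalition's expected number of collision-free pulls of $k$ in the block is at most $0.9\,\Lambda\,c/n$.*

Punishing all types of an opponent at once is a classical use of approachability (Blackwell, 1956; Hörner and Lovo, 2009). Lemma 1 achieves this for a team that cannot communicate, does not know its own size, and cannot tell its members from its opponents.

**Theorem 2.** *There is a universal constant $C$ such that the following holds with $\varepsilon=CM^9K^2\log(T)/u^2$. Let $s$ be the Nash-GT profile. If $T\ge\varepsilon$, then for every nonempty coalition $S$ and every deviation $s'_S$,*
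$$\frac1{|S|}\sum_{j\in S}\frac{\mathbb E[\mathrm{Rew}^j_T(s'_S,s_{-S})]}{\mathbb E[\mathrm{Rew}^j_T(s)]}\le2 .$$
*Hence Nash-GT is a $(2,\varepsilon)$-strong equilibrium for every $T$, and a $(2,0)$-strong equilibrium when $T\ge\varepsilon$.*

No honest majority is required. Both theorems are proved in Appendix A.

## 4. On smaller factors

### 4.1 Random assignments

A *rule* maps a profile of means $\mu$ to a matrix $x(\mu)\in\mathcal X$. It is *symmetric* if players with the same mean vector receive the same utility. It is *Pareto optimal* if no $y\in\mathcal X$ ever gives one player more than $x(\mu)$ does without giving another less. Write $x^S=\sum_{j\in S}x^j$.

**Theorem 3.** *For every $\rho\in[1,2)$ there are integers $c_0,M_0$ with the following property. For all $K\ge M\ge M_0$, there is a finite set $\mathcal V$ of mean vectors such that, for every symmetric Pareto optimal rule on $\mathcal V^M$,*
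$$\langle v,x^S(\mu')\rangle>\rho\,\langle v,x^S(\mu)\rangle$$
*for some $\mu\in\mathcal V^M$, some set $S$ of at most $c_0$ players who all have vector $v$ in $\mu$, and some $\mu'\in\mathcal V^M$ that agrees with $\mu$ outside $S$.*

The proof, in Appendix C, starts from the known tight example for Nash welfare (Bei et al., 2023; Huang et al., 2025). A group that values an uncontested arm can keep it while also claiming a share of a contested one. Another rule could deter this by giving the group a bonus.

We nest this situation many times, so that the uncontested arm of each group is the contested arm of a much smaller group. A factor below 2 forces a bonus at every level. Pareto optimality makes these bonuses compound, until players at the last level gain more than $\rho$ by posing as a type that values all the arms.

### 4.2 Hardness for bandit algorithms

**Theorem 4.** *Let $\rho\in[1,2)$ and $K\ge M\ge M_0$. Even with full sensing, no algorithm both has $R_T^{\rm Par}=o(T)$ and is a $(\rho,o(T))$-strong equilibrium on every instance. This remains true if only coalitions of size at most $c_0$ may deviate.*

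**Proof.** Suppose that the Pareto regret is sublinear on every instance. For $\mu\in\mathcal V^M$, take independent Bernoulli rewards, and let $x_T(\mu)$ be the matrix of expected collision-free frequencies. Since $\mathcal V^M$ is finite, all these matrices converge along one subsequence of horizons, to a rule $x$. Anonymity makes $x$ symmetric.

The quantity $R_T^{\rm Par}/T$ is the value of a bounded linear program, viewed as a function of the utility vector of $x_T(\mu)$. By duality, this function is a minimum of finitely many affine functions on the set of feasible utility vectors. It is therefore continuous and vanishes at the limit. Thus $x$ is Pareto optimal.

Take $\mu,\mu',S,v$ from Theorem 3. On instance $\mu$, the coalition draws a uniform permutation $\sigma$ of $S$. Member $j$ runs the algorithm with her true collision indicators, but replaces her arm samples by private Bernoulli draws with mean vector $\mu'^{\sigma(j)}$. Up to this permutation, play has the same law as honest play on $\mu'$.

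Each member therefore earns $T\langle v,x_T^S(\mu')\rangle/|S|$ in expectation, instead of $T\langle v,x_T^S(\mu)\rangle/|S|$. Along the subsequence, the first amount exceeds $\rho$ times the second by $\Omega(T)$. ∎

## 5. Conclusion

Pareto efficient allocations can be learned with logarithmic regret, for arbitrary means, while every coalition is held to a factor of 2. No efficient anonymous algorithm guarantees a smaller factor for all numbers of players. By Theorem 3, a trusted center collecting reports could not do better.

The guarantee is multiplicative. Against one deviator with nearly homogeneous means, RSD-GT gives a stronger, additive guarantee for an inefficient benchmark. Our lower bound uses large coalitions, and the optimal factor against a single deviator remains open. So do the cases of unknown $M$ and of feedback without collision indicators.

## Appendix A. Supplementary material for Section 3

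Both theorems are trivial for $T\le\Gamma$ (taking $C\ge70$), so assume $T>\Gamma$.

### A.1 Auxiliary lemmas

Fix a nonempty honest set $H$ and any strategy of its complement. Let $\tau$ be the round at whose end the first honest player is alarmed, or $T$ if this never happens.

The $\ell$-th halving of a width requires $4^{\ell-1}n_0\le T$, so each width is halved at most $\log T$ times. Before her alarm, each honest player therefore goes through at most $MK\log T$ communication phases and at most $2MK\log T$ epochs. Her initialization and communication rounds number at most
$$T_0+3M^3K\log T\le\Gamma. \tag{4}$$

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-3MK/T$ on which honest players obtain distinct ranks and, in every play round up to $\tau$:*

- *they store the same indices, widths and counters;*
- *the intervals of each honest player contain her true means.*

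**Proof.** The other players occupy at most $M-1$ arms. An unranked honest player thus obtains a rank with conditional probability at least $1/M$ in each round. Some honest player fails with probability at most $Me^{-T_0/M}\le1/T$. Honest ranks are distinct because ranked players stay on their arms.

A coalition cannot remove a collision between honest players. If two honest players hold different symbols after step 1, each hears the other's symbol in step 2 and is alarmed. So, in a phase that raises no alarm, all honest players make the same update. If the sender is honest, that update uses her symbol.

A player's samples before her alarm are collision-free. Each arm is chosen before that round's rewards are drawn, so her successive samples of an arm form an initial segment of an i.i.d. sequence. By Hoeffding's inequality, the mean of the first $n_0/w^2$ terms errs by more than $w/8$ with probability at most $2e^{-n_0/32}\le2/T^2$.

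A union bound over at most $MK\log T$ such events gives failure probability at most $2MK/T$. Outside these events, every update keeps the true mean in its interval. ∎

On $\mathcal G$, identify honest players with their ranks and assign the other ranks arbitrarily to the coalition. Let $\mathcal P$ be the set of play rounds $t\le\tau$. For $t\in\mathcal P$, let $x_t$ be the current solution of (2) and $m_t$ the selected matching. Using the current widths, define
$$W_t(y)=\sum_{j\in H}\frac{\langle w^j,y^j\rangle}{u_j^*}.$$
Both $x_t$ and $W_t$ are constant within an epoch. The next three lemmas hold pathwise on $\mathcal G$.

**Lemma 3.** *Let $f_t$ map matchings to $[0,F]$ and depend on $t$ only through its epoch. Let $\bar f_t=\sum_m\alpha_mf_t(m)$, with the weights of that epoch. Then*
$$\Big|\sum_{t\in\mathcal P}\big(f_t(m_t)-\bar f_t\big)\Big|\le3FM^2K\log T .$$
*In particular, the error is at most $\Gamma$ when $F=M$.*

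**Proof.** In round $i$ of an epoch, the quantities being maximized sum to 1, so the selected one is positive. By induction, matching $m$ is used at most $\alpha_mi+1$ times in the first $i$ rounds.

The differences between the numbers of uses and the targets $\alpha_mi$ sum to zero. Their positive parts sum to at most $M+1$, and hence so do their negative parts. Each epoch, complete or not, contributes at most $(M+1)F\le\frac32MF$. ∎

**Lemma 4.** *For every $b\in(0,1]$,*
$$\sum_{t\in\mathcal P}(W_t(m_t)-b)_+\le\frac\Gamma b\qquad\text{and}\qquad\sum_{t\in\mathcal P}(W_t(x_t)-b)_+\le\frac\Gamma b .$$

**Proof.** Put $a=ub/M$. A pair $(j,k)$ is scheduled at most $n_0/w^2$ times while its width is $w$. Summing over arms and over dyadic widths $w>a$ gives, for each $j$,
$$\sum_{t\in\mathcal P}\big(w^j_{m_t(j)}-a\big)_+\le\frac{2Kn_0}a .$$
Also, $(W_t(m_t)-b)_+\le u^{-1}\sum_{j\in H}(w^j_{m_t(j)}-a)_+$. The first sum in the lemma is therefore at most
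$$\frac{2M^2Kn_0}{u^2b}\le\frac{65M^3K\log T}{u^2b}.$$
For the second sum, apply Jensen's inequality and then Lemma 3 with $f_t=(W_t-b)_+$ and $F=M/u$. This adds at most $3M^3K\log(T)/u$. ∎

**Lemma 5.** *For every $t\in\mathcal P$,*
$$V_H(x_t)\ge\frac{n^2}M-W_t(x_t). \tag{5}$$
*If $H=[M]$, then also, for every $j$,*
$$\frac{u_j(x_t)}{u_j^*}\ge1-\sqrt{W_t(x_t)}-W_t(x_t), \tag{6}$$
$$\mathrm{gap}(m_t)\le M\sqrt{W_t(x_t)}+W_t(m_t). \tag{7}$$

**Proof.** The first-order condition for (2) is
$$\sum_{j=1}^M\frac{\langle U^j,y^j\rangle}{\langle U^j,x_t^j\rangle}\le M\qquad\text{for all }y\in\mathcal X. \tag{8}$$
For $j\in H$, let $\xi_j=\langle U^j,x_t^j\rangle/u_j^*$. Take $y=x^*$ in (8), drop the coalition's terms, and use $U^j\ge\mu^j$ for $j\in H$. This gives $\sum_{j\in H}1/\xi_j\le M$. By Cauchy–Schwarz, $\sum_{j\in H}\xi_j\ge n^2/M$. Since $\mu^j\ge U^j-w^j$ for $j\in H$, (5) follows.

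Now let $H=[M]$. By (1), $\sum_j\xi_j\le M+W_t(x_t)$. Hence
$$\sum_j\frac{(\xi_j-1)^2}{\xi_j}=\sum_j\Big(\xi_j+\frac1{\xi_j}-2\Big)\le W_t(x_t).$$
So $\xi_j\ge1-\sqrt{W_t(x_t)}$ for every $j$, which gives (6).

Finally, (8) is an equality at $x_t$, and therefore at every matching with positive weight, including $m_t$. The numbers $z_j=\langle U^j,m_t^j\rangle/\langle U^j,x_t^j\rangle$ are thus nonnegative and sum to $M$. Consequently,
$$V_{[M]}(m_t)\ge\sum_jz_j\xi_j-W_t(m_t)\ge M\big(1-\sqrt{W_t(x_t)}\big)-W_t(m_t),$$
which is (7). ∎

### A.2 Regret analysis

**Proof of Theorem 1.** Here $H=[M]$. On $\mathcal G$, play rounds have no collisions and nobody is alarmed.

Let $y$ be feasible in Definition 1. Each difference $Tu_j(y)-\mathbb E[\mathrm{Rew}^j_T]$ is nonnegative, and $u_j^*\le1$. Dividing the differences by $u_j^*$ and using (1) gives
$$R^{\rm Par}_T\le MT-\sum_j\frac{\mathbb E[\mathrm{Rew}^j_T]}{u_j^*}\le2M\Gamma+\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t\in\mathcal P}\mathrm{gap}(m_t)\Big]. \tag{9}$$
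The second inequality uses (4) and Lemma 2.

*The square-root bound.* By (5), $\mathrm{gap}(x_t)\le W_t(x_t)$. Lemmas 3 and 4 bound the sum in (9) by $\Gamma+bT+\Gamma/b$. Take $b=\sqrt{\Gamma/T}$.

*The logarithmic bound.* Take $b=(\Delta/(2M))^2$. In epochs with $W_t(x_t)\ge b$, we have $\mathrm{gap}(x_t)\le2(W_t(x_t)-b/2)_+$. By Lemmas 3 and 4, these epochs contribute at most $\Gamma+4\Gamma/b$.

In the other epochs, (7) gives $\mathrm{gap}(m_t)\le\Delta/2+W_t(m_t)$. A positive gap is at least $\Delta$, and then $W_t(m_t)\ge\mathrm{gap}(m_t)/2\ge b$. Hence $\mathrm{gap}(m_t)\le4(W_t(m_t)-b/2)_+$, and these epochs contribute at most $8\Gamma/b$. Altogether,
$$R_T^{\rm Par}\le3M\Gamma+\frac{48M^2\Gamma}{\Delta^2}\le\frac{50M^2\Gamma}{\Delta^2}.$$

*The individual bound.* For $W\ge0$ and $\delta\in(0,1]$,
$$\sqrt W+W\le\frac\delta2+\frac{2W}\delta\le\delta+\frac2\delta\Big(W-\frac{\delta^2}4\Big)_+ .$$
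By (4), (6) and Lemmas 3 and 4, on $\mathcal G$ we have
$$\sum_{t\in\mathcal P}\frac{u_j(m_t)}{u_j^*}\ge(T-\Gamma)-\delta T-\frac{8\Gamma}{\delta^3}-\Gamma .$$
Taking expectations loses at most a further $T\,\mathbb P(\mathcal G^c)\le\Gamma$. ∎

### A.3 Robustness of Nash-GT

**Proof of Theorem 2.** Define the coalition's score in round $t$ by
$$Z_t=\sum_{j\in S}\frac{\mu^j_{\pi^j(t)}\big(1-\eta_{\pi^j(t)}(t)\big)}{u_j^*}.$$
By (1), $0\le Z_t\le M$. Also, $\mathbb E\sum_tZ_t=\sum_{j\in S}\mathbb E[\mathrm{Rew}^j_T(s'_S,s_{-S})]/u_j^*$. We claim that, for $T\ge\varepsilon$,
$$\mathbb E\sum_tZ_t\le c\Big(2-\frac1{10M}\Big)T. \tag{10}$$
This is immediate if $S=[M]$. Otherwise, we divide the rounds into three periods.

*Up to the first alarm.* On $\mathcal G$ and for $t\in\mathcal P$, the coalition's collision-free pulls and the honest rows of $m_t$ together form an element of $\mathcal X$. By (1), $Z_t\le M-V_H(m_t)$. Note that $M-n^2/M=c(2-c/M)$. Apply Lemma 3, then (5), then Lemma 4 with $b=1/(20M)$:
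$$\sum_{t\in\mathcal P}Z_t\le c\Big(2-\frac cM\Big)|\mathcal P|+\frac T{20M}+20M\Gamma+\Gamma .$$
The other rounds up to $\tau$ add at most $M\Gamma$. The event $\mathcal G^c$ adds at most $3M^2K$ in expectation.

*While the alarm spreads.* Let $\tau'$ be the round at whose end the last honest player is alarmed, or $T$ if this never happens. In every round after $\tau$, some honest player pulls each arm with probability at least $\gamma/K$. An unalarmed honest player therefore collides with conditional probability at least $\gamma/K$ in each of her own play rounds. By (4), she has at most $\Gamma$ other rounds. Thus
$$\mathbb E[\tau'-\tau]\le M(\Gamma+K/\gamma),$$
and this period contributes $O(M^2\Gamma)$.

*During the punishment.* At most $2\Lambda$ rounds after $\tau'$ lie outside the complete blocks that start after $\tau'$. They contribute at most $2M\Lambda$.

Consider one such complete block and condition on its past. For $j\in S$, let $y^j_k$ be the expected frequency of collision-free pulls of $k$ by $j$ in the block. By Lemma 1,
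$$\sum_{j\in S}y^j_k\le\beta:=\min\{1,\ 0.9c/n\}\qquad\text{for every }k.$$
Setting $y^j=(1-\beta)x^{*j}$ for $j\in H$ therefore gives $y\in\mathcal X$. By (1), $V_S(y)+(1-\beta)n\le M$. The expected score per round in the block is thus
$$V_S(y)\le c+\beta n\le1.9c .$$

*Combining the periods.* Both $2-c/M$ and $1.9$ are at most $2-1/(5M)$. Hence
$$\mathbb E\sum_tZ_t\le c\Big(2-\frac1{5M}\Big)T+\frac T{20M}+O(M^2\Gamma+M\Lambda).$$
For $C$ large enough and $T\ge\varepsilon$, the last term is at most $T/(20M)$. This proves (10).

Apply Theorem 1 with $\delta=1/(40M)$. For $C$ large enough and $T\ge\varepsilon$, it gives $\mathbb E[\mathrm{Rew}^j_T(s)]\ge(1-\frac1{20M})Tu_j^*$ for every $j$. Together with (10), this bounds the sum of the members' ratios by $2c$. If $T<\varepsilon$, every reward is below $\varepsilon$, so Definition 2 holds trivially. ∎

## Appendix B. Collective punishment proof

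**Proof of Lemma 1.** Number the rounds of the block $1,\dots,\Lambda$ and condition on its past. Let $\mathcal F_t$ contain the history before round $t$ and the coalition's actions in round $t$. Given $\mathcal F_t$, the honest players draw their arms independently from their distributions $p^j_t$.

Let $f_{t,k}\in\{0,1\}$ indicate that some coalition member pulls $k$, so that $\sum_kf_{t,k}\le c$. Define
$$h_{t,k}=\prod_{j\in H}(1-p^j_{t,k}),\qquad I_{t,k}=(1-f_{t,k})h_{t,k},\qquad a_{t,k}=f_{t,k}h_{t,k}.$$
Given $\mathcal F_t$, the coalition has a collision-free pull of $k$ with probability at most $a_{t,k}$. For every $j\in H$, the estimator in (3) satisfies
$$\mathbb E[\hat I^j_t\mid\mathcal F_t]=I_t,\qquad\mathbb E\big[\|\hat I^j_t\|^2\mid\mathcal F_t\big]\le\sum_k\frac1{p^j_{t,k}}\le\frac{K^2}\gamma .$$

*Step 1: the punishers stay close to one sequence.* Let $q_1$ be uniform, and set
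$$g_t=\phi(q_t)-I_t\in[-1,1]^K,\qquad q_{t+1}=\Pi(q_t+\lambda g_t).$$
The vector $q_t$ is $\mathcal F_t$-measurable. Since $\lambda M\le1$, the map $z\mapsto z+\lambda(1-z)^M$ is 1-Lipschitz on $[0,1]$. The projection $\Pi$ is also 1-Lipschitz, and $\hat I^j_t-I_t$ is conditionally centered. Therefore
$$\mathbb E\big[\|p^j_{t+1}-q_{t+1}\|^2\mid\mathcal F_t\big]\le\|p^j_t-q_t\|^2+\frac{\lambda^2K^2}\gamma .$$
Throughout the block, $\mathbb E\|p^j_t-q_t\|\le\lambda K\sqrt{\Lambda/\gamma}=\gamma/M$. With $d_t=\sum_{j\in H}\|p^j_t-q_t\|$, we obtain
$$\mathbb E[d_t]\le\gamma,\qquad\big|h_{t,k}-(1-q_{t,k})^n\big|\le d_t. \tag{11}$$

*Step 2: $g_t$ tracks the coalition's success.* For $z\in[0,1]$, we have $z(1-z)^n\le1/(en)$, and so
$$0\le(1-z)^n-(1-z)^M\le cz(1-z)^n\le\frac c{en}.$$
Since $a_{t,k}=g_{t,k}+h_{t,k}-(1-q_{t,k})^M$, (11) gives
$$a_{t,k}\le g_{t,k}+\frac c{en}+d_t. \tag{12}$$
The same identity gives $g_{t,k}\le a_{t,k}+d_t\le f_{t,k}(1-q_{t,k})^n+2d_t$. Multiplying by $q_{t,k}$ and summing over $k$ yields
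$$\langle q_t,g_t\rangle\le\frac c{en}+2d_t. \tag{13}$$

*Step 3: no arm does much better than $q_t$.* This is the online gradient argument of Zinkevich (2003). Fix $k$, and let $q$ be the mixture of the point mass at $k$, with weight $1-\gamma$, and the uniform distribution. Then $\Pi(q)=q$, so
$$\|q_{t+1}-q\|^2\le\|q_t-q\|^2-2\lambda\langle q-q_t,g_t\rangle+\lambda^2K .$$
Summing over $t$ and using $\|q_1-q\|^2\le2$ gives
$$\sum_t\langle q-q_t,g_t\rangle\le\frac1\lambda+\frac{\lambda K\Lambda}2\le2\gamma\Lambda .$$
Also $\langle q,g_t\rangle\ge g_{t,k}-2\gamma$. Hence $\sum_tg_{t,k}\le\sum_t\langle q_t,g_t\rangle+4\gamma\Lambda$. Combining this with (11)–(13),
$$\frac1\Lambda\sum_t\mathbb E[a_{t,k}]\le\frac{2c}{en}+7\gamma\le\Big(\frac2e+0.14\Big)\frac cn\le0.9\,\frac cn .\qquad∎$$

## Appendix C. Supplementary material for Section 4

**Proof of Theorem 3.** Choose $\theta\in(\rho-1,1)$ and an integer $L$ with $\theta^{L-1}<1/16$. Then choose an integer $B\ge L$ so large that $\delta=2^{L+2}/B$ satisfies
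$$\delta<1\qquad\text{and}\qquad(1-\delta)^2(1+\theta)>\rho. \tag{14}$$
Set $c_0=2B^{2L-1}$ and $M_0=2B^{2L+1}$.

Divide the players into groups $G_0,\dots,G_L$. For $i<L$, group $G_i$ has $N_i=B^{2i+1}$ players. Group $G_L$ has the remaining $N_L\ge B^{2L+1}$. Write $S_i=G_0\cup\dots\cup G_i$, so that $|S_i|\le2B^{2i+1}\le c_0$ for $i<L$.

Let $p_i=\theta^iN_i$, and let $e_i$ be the $i$-th unit vector of $\mathbb R^K$. The set $\mathcal V$ consists of the *types*
$$v_i=\sum_{l=i}^Lp_le_l\quad(1\le i\le L),\qquad v_0=v_1+p_Le_L,\qquad v_i'=p_ie_i\quad(1\le i<L).$$
Dividing all types by $2M$ makes them valid mean vectors. We omit this common factor.

Suppose that a symmetric Pareto optimal rule violates the conclusion. Then
$$\langle v,x^S(\mu')\rangle\le\rho\,\langle v,x^S(\mu)\rangle \tag{15}$$
whenever $|S|\le c_0$, all of $S$ has type $v$ in $\mu$, and $\mu'$ agrees with $\mu$ outside $S$.

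We apply Pareto optimality only to profiles in which each type present has at least $B\ge L$ players. In such a profile, any division of arms $1,\dots,L$ among the types becomes an element of $\mathcal X$ when shared equally within each type. By symmetry, players of the same type already have equal utilities. This has two consequences.

- **(a)** No redistribution among types raises the total utility of one type without lowering that of another.
- **(b)** An arm that someone values is held entirely by players who value it.

*Step 1: small groups cannot take much from a large group.* For $1\le i\le L$, let $P_i$ be the profile in which $S_i$ has type $v_i$ and each $G_l$ with $l>i$ has type $v_l$. Let $a_i$ be the utility of each player of $S_i$ in $P_i$. Clearly $a_L\le p_L/N_L=\theta^L$.

Let $1\le i<L$, and let $\mu'$ be any profile in which each $G_l$ with $l>i$ has type $v_l$. It agrees with $P_{i+1}$ outside $S_i$, so (15) gives
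$$\langle v_{i+1},x^{S_i}(\mu')\rangle\le2|S_i|\,a_{i+1}. \tag{16}$$
Take $\mu'=P_i$ and use $v_i=p_ie_i+v_{i+1}$. This yields $a_i\le\theta^i+2a_{i+1}$. By downward induction, $a_i\le(2^{L-i+1}-1)\theta^i$. Substituting in (16), every such $\mu'$ satisfies
$$x^{S_i}_{i+1}(\mu')\le\frac{2|S_i|a_{i+1}}{p_{i+1}}\le2^L\frac{|S_i|}{N_{i+1}}\le\delta. \tag{17}$$

*Step 2: each group must receive part of a later arm.* Let $P$ be the profile in which $G_i$ has type $v_i$ for all $0\le i\le L$. Fix $1\le i<L$ and a subset $R\subset G_i$ of size $B^{2i}$. Obtain $Q$ from $P$ by giving type $v_i'$ to $R$ and type $v_{i+1}$ to $G_i\setminus R$.

In $Q$, only players of $S_i\cup G_{i+1}$ can value arm $i+1$. By (b) and (17), $G_{i+1}$ holds at least $1-\delta$ of it. By symmetry, every player of type $v_{i+1}$ then has utility at least $(1-\delta)\theta^{i+1}$. This includes the players of $G_i\setminus R$.

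In $Q$, only $R$ and $S_{i-1}$ value arm $i$. Compare $Q$ with the profile obtained from it by giving type $v_i'$ to $S_{i-1}$ as well. In that profile, each player of type $v_i'$ has utility at most $p_i/|R|$. By (15),
$$x_i^{S_{i-1}}(Q)\le\frac{2|S_{i-1}|}{|R|}\le\frac4B\le\delta .$$
By (b), $R$ holds at least $1-\delta$ of arm $i$ in $Q$.

We have $v_i\ge v_i'$ and $v_i\ge v_{i+1}$ entrywise, and $|R|/N_i\le\delta$. Therefore
$$\frac{\langle v_i,x^{G_i}(Q)\rangle}{N_i}\ge(1-\delta)\theta^i+(1-\delta)^2\theta^{i+1}>\rho\,\theta^i,$$
by (14). Applying (15) to $G_i$ gives $\langle v_i,x^{G_i}(P)\rangle>N_i\theta^i=p_i$. Arm $i$ alone cannot provide this utility. So, in $P$, group $G_i$ holds a positive amount of some arm in $\{i+1,\dots,L\}$.

*Step 3: in $P$, group $G_0$ holds none of the arms $1,\dots,L-1$.* Suppose that it holds part of an arm $i_1<L$. Step 2 gives a chain $i_1<i_2<\dots<i_r=L$ in which $G_{i_\ell}$ holds part of arm $i_{\ell+1}$ for each $\ell<r$. For small $\zeta>0$, make the following transfers.

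- $G_0$ gives $\zeta/p_{i_1}$ of arm $i_1$ to $G_{i_1}$.
- For $\ell<r-1$, $G_{i_\ell}$ gives $\zeta/p_{i_{\ell+1}}$ of arm $i_{\ell+1}$ to $G_{i_{\ell+1}}$.
- $G_{i_{r-1}}$ gives $\zeta/p_L$ of arm $L$ to $G_0$.

Each group $G_{i_\ell}$ with $\ell<r$ gains and loses exactly $\zeta$. Group $G_0$ loses $\zeta$ and gains $2\zeta$. This contradicts (a).

*Step 4: the contradiction.* Let $z$ be the utility of each player of $G_0$ in $P$. By Step 3,
$$z=\frac{2\langle v_L,x^{G_0}(P)\rangle}{N_0}.$$
Compare $P$ with the profile obtained from it by giving type $v_L$ to $G_0$. There, each player of type $v_L$ has utility at most $p_L/N_L=\theta^L$. By (15), $z\le2\rho\theta^L$.

Giving type $v_1$ to $G_0$ instead turns $P$ into $P_1$. In $P_1$, only type $v_1$ values arm 1. By (b) and symmetry, each player of that type has utility at least $p_1/(N_0+N_1)\ge\theta/2$. Since $v_0\ge v_1$, (15) gives $\theta/2\le\rho z$.

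Thus $\theta/2\le2\rho^2\theta^L\le8\theta^L$, which contradicts $\theta^{L-1}<1/16$. ∎

The row constraints of $\mathcal X$ were used only to check that redistributions are feasible. Theorem 3 therefore also holds for divisible goods with linear utilities.
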